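# Optimality of Curve Strategies for Two Identical Collaborating Insurance Companies with Exponential Claims

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dividend problem of Albrecher, Azcue and Muler, in which two insurance companies with independent compound Poisson surplus processes cover each other's deficit. Its value function is known to be the smallest viscosity supersolution of a Hamilton-Jacobi-Bellman equation, and a curve strategy was found numerically to be optimal in one example. We solve the problem for identical companies with exponential claims and equally weighted dividends. For every positive safety loading and every positive discount rate, a curve strategy is optimal among all admissible strategies, and the value function is a twice continuously differentiable solution of the equation. The curve is strictly decreasing unless it collapses to the origin, and we determine exactly when this happens. In this setting collaboration is always at least as profitable as running the two companies separately.

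## 1 Introduction

The question of how an insurance company should distribute its surplus goes back to de Finetti [6]. For the compound Poisson model, Gerber [7] proved that a band strategy is optimal, and that a single barrier suffices if the claims are exponential. Loeffen [11] and Loeffen and Renaud [12] extended the optimality of barriers to much larger classes of claim distributions. The books of Schmidli [13] and of Azcue and Muler [2] give an account of this theory.

Less is known for two companies. Albrecher, Azcue and Muler [1] introduced a model in which each company pays the deficit of the other whenever it can. They characterized the value function as the smallest viscosity supersolution of the Hamilton-Jacobi-Bellman (HJB) equation, and proposed *curve strategies* as the counterpart of barriers. Their optimality result for these strategies is conditional: it assumes that every step of an infinite iteration is solved by a curve, and that these curves converge. They checked this numerically for sixty steps in one symmetric example with exponential claims.

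Azcue and Muler [3] later gave a convergent numerical scheme for multidimensional dividend problems. Azcue, Muler and Palmowski [4] and Strietzel and Heinrich [14] considered two branches that share each claim, and identified the optimal strategy in cases that reduce to one dimension. Diffusion models of collaboration were treated by Gu, Steffensen and Zheng [10], Grandits [9] and Boonen, Dela Vega and Zou [5]. To our knowledge, the analogue of Gerber's barrier theorem has remained open for the model of [1].

In this paper we prove that analogue for identical companies with exponential claims and equal weights, for all positive safety loadings and discount rates. In this case the viscosity characterization of [1] is strengthened to a classical solution and a description of the optimal strategy. We make no claim for unequal companies, unequal weights or other claim distributions.

The proof starts from an upper bound in which the running reward is maximized separately at each instant. This is the idea of myopic policies in inventory theory, see Veinott [15]. The equation that it gives for the curve is the first-order condition found in [1, Section 8], where a contraction over the first claim is also used. The main work is to show that this equation defines a single decreasing curve. The difficulty is that a rich company may gain from the ruin of its partner, so that the equations for the second derivatives contain terms of both signs. We combine a priori estimates with the classical method of continuity [8], applied to the discount rate.

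Section 2 describes the model and states the result. Sections 3 and 4 introduce the upper bound and a condition under which a curve strategy attains it. Sections 5–7 contain the estimates, and Section 8 completes the proof. Section 9 returns to the example of [1].

## 2 Model

Each of two companies receives premiums at rate $p$. Its claims arrive according to a Poisson process with intensity $\lambda$ and are exponential with parameter $\mu$. All arrivals and claim sizes are independent, and $p\mu>\lambda$.

Suppose that Company One has a claim $\alpha$ when the surplus is $(x,y)\in\mathbf R_+^2$. The surplus moves to $(x-\alpha,y)$ if $\alpha\le x$, and to $(0,x+y-\alpha)$ if $x<\alpha\le x+y$. If $\alpha>x+y$, Company One is ruined and Company Two continues alone. The shareholders then receive $v(y)$, where $v$ is the optimal value function of a stand-alone company. The rule for Company Two is symmetric.

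A strategy is admissible if the cumulative dividends of each company are non-decreasing, left continuous and predictable, and no payment exceeds the current surplus of that company. Let $V(x,y)$ be the supremum of the expected total dividends and final payment, discounted at rate $\delta>0$. This is twice the value function of [1] with weights $1/2$. By [1, Sections 2 and 3], $V$ is continuous, $V-x-y$ is bounded, and the dynamic programming principle holds at every stopping time. Clearly $V$ is symmetric. The HJB equation is
$$\max\{p(V_x+V_y)-(\delta+2\lambda)V+H[V],\;1-V_x,\;1-V_y\}=0,\tag{1}$$
where $H[V]$ is $2\lambda$ times the expected value just after a claim.

We write $z=(x,y)$, $s=x+y$, $t=x-y$, $\mathbf 1=(1,1)$ and $\mathcal O=\{0\le y\le x\}$. Time is denoted by $\tau$.

Let $\bar y\ge0$, and let $b$ be a continuously differentiable function on $[0,\bar y]$ with $b'<0$ and $b(\bar y)=\bar y$. For $\bar y=0$ this just means $b(0)=0$. Define
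$$\pi(x,y)=\big(x\wedge b(y\wedge\bar y),\;y\wedge\bar y\big)\quad\text{on }\mathcal O,$$
and extend $\pi$ by symmetry. Under the *curve strategy* given by $b$, a surplus starting at $z$ follows the path $\pi(z+p\tau\mathbf 1)$, $\tau>0$, until the next claim.

Thus nothing is paid below the curve formed by $x=b(y)$ and its mirror image, and any excess is paid as a lump sum. On the curve the richer company pays at rate $p(1-b')$ until the vertex $(\bar y,\bar y)$ is reached. There both companies pay out their premiums. These are curve strategies in the sense of [1, Section 7].

**Theorem 1.** *Consider two identical companies as above, with exponential claims, equal weights, $p\mu>\lambda$ and any $\delta>0$.*

*(a) There is a curve strategy that is optimal for every initial surplus.*

*(b) $V\in C^2(\mathbf R_+^2)$, and $V$ satisfies (1) at every point.*

*(c) The curve constructed for (a) has $\bar y=0$ if and only if $(\delta+\lambda)^2\ge2\lambda\mu p$.*

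*(d) $V(x,y)\ge v(x)+v(y)$ on $\mathbf R^2_+$.*

By changing the units of money and time, we assume from now on that $\lambda=\mu=1$. Put
$$q=2+\delta,\qquad \eta=p-1>0,\qquad \rho=1/p,\qquad R=1-\rho .$$

Let us recall the one-dimensional solution [7], [13, Section 2.4]. A barrier $b_0$ is optimal. If $p\le(1+\delta)^2$, then $b_0=0$ and $v(x)=x+p/(1+\delta)$. Otherwise $b_0>0$, $v\in C^2$, $v'=1$ on $[b_0,\infty)$, and
$$pv''+(\eta-\delta)v'-\delta v=0\ \text{ on }[0,b_0],\qquad pv'(0)=(1+\delta)v(0).\tag{2}$$
Let $r_0$ and $-\theta_0$ be the characteristic roots, so that $0<r_0<\theta_0<1$. Then $e^{(\theta_0+r_0)b_0}=\theta_0^2(1-\theta_0)/(r_0^2(1+r_0))$, and on $[0,b_0]$
$$-v''(x)=\delta\rho\,\frac{e^{\theta_0(b_0-x)}-e^{-r_0(b_0-x)}}{\theta_0+r_0}.\tag{3}$$
In particular, $v-x$ depends continuously on $\delta$ in the supremum norm, and $v''$ is Lipschitz, locally uniformly in $\delta$. We set
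$$c=v'(0),\qquad j=-v'',\qquad\kappa=j(0),$$
$$h(x)=v(x)-v(0)-v'(x),\qquad f(x,y)=e^{-s}\big(j(x)+v'(x)-v'(y)\big).$$

**Lemma 2.** *The function $j$ is non-negative, non-increasing and convex, and $j\le Rv'$. Hence $\kappa\le c$ and $v'(x)\ge ce^{-Rx}$. Moreover,*
$$h(x)\le c(x-1)+\kappa/2,\qquad h(x)-v'(x)-j(x)\le c(x-2)+\kappa,\tag{4}$$
$$-\kappa\max(t/2,\,t-1)\le e^sf\le\kappa(1-t)^+\quad\text{on }\mathcal O.\tag{5}$$
*If $b_0>0$, then*
$$\kappa/c=(1+\delta)^{-1}-(1+\delta)\rho,\qquad \kappa\le R^3/\delta+R\rho^2.\tag{6}$$

*Proof.* The first assertions follow from (2) and (3). Next,
$$h(x)-c(x-1)=\int_0^xj(w)(1-x+w)\,dw\le\kappa/2.$$
The second inequality in (4) says that $\int_0^xj(w)(2-x+w)\,dw-j(x)\le\kappa$. For $x\le2$, bounding $j$ by its chord gives the upper bound $\kappa(x-x^2/3)+j(x)(x-x^2/6-1)$. This is affine in $j(x)\in[0,\kappa]$, and is at most $\kappa$ at both endpoints. For $x>2$, discard the integral over $[0,x-2]$ and argue in the same way.

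For (5), use $tj(x)\le\int_y^xj\le t(\kappa+j(x))/2$.

The identity in (6) is (2) at $0$. Since $v(b_0)=\eta/\delta-1$,
$$c-1=\int_0^{b_0}j\le R\big(v(b_0)-v(0)\big)=R(\eta/\delta-1)-\eta c/(1+\delta).$$
So $c/(1+\delta)\le R^2/\delta+\rho^2$, while the identity gives $\kappa\le Rc/(1+\delta)$. □

## 3 Iterative Approach

Let $\mathcal M$ be the set of symmetric continuous functions $W$ on $\mathbf R_+^2$ with $W-s$ bounded, equipped with the supremum distance. Define
$$I_1F=\int_0^xF(w,y)e^{w-x}dw,\qquad I_2F=\int_0^yF(x,w)e^{w-y}dw,\qquad \mathcal RF(z)=\int_0^\infty e^{-q\tau}F(z+p\tau\mathbf 1)\,d\tau .$$
For $W\in\mathcal M$, the collaboration rule gives
$$H[W]=I_1W+I_2W+e^{-s}\big(M(x)+M(y)\big),\qquad M(x)=\int_0^xW(w,0)e^wdw+v(x).$$
Put
$$G[W]=2p+H[W]-qs,\qquad G^*(z)=\max_{0\le z'\le z}G(z'),\qquad \mathcal TW=s+\mathcal R\big(G[W]^*\big),$$
where the order is componentwise. Since $G[W]+\delta s$ is bounded above, $\mathcal T$ maps $\mathcal M$ into itself. It is a contraction with factor $2/q$. Let $\overline V$ be its fixed point.

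**Proposition 3.** *We have $V\le\overline V$. If $G=G[\overline V]$ satisfies $G^*=G\circ\pi$ for some curve strategy, then this strategy is optimal and $V=\overline V$.*

*Proof.* Before the first claim, a controlled surplus follows a deterministic path $z_\tau\le z+p\tau\mathbf 1$. The dividends paid up to time $\tau$ equal $s+2p\tau$ minus the total surplus. Integrating by parts, we find that this path, followed by the continuation value $W$ at the first claim, is worth
$$s+\int_0^\infty e^{-q\tau}G[W](z_\tau)\,d\tau.\tag{7}$$
Dynamic programming gives $V\le\mathcal TV$, and so $V\le\overline V$ by iteration.

For $z_\tau=\pi(z+p\tau\mathbf 1)$, formula (7) defines a contraction whose fixed point is the value of the curve strategy. If $G^*=G\circ\pi$, this fixed point is $\overline V$. □

## 4 Curve strategies

For a symmetric function $G\in C^2(\mathbf R_+^2)$, write $g=G_x$ and $J=G_y-G_x$.

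**Definition 4.** Such a function $G$ is *regular* if

- (R1) $e^xJ$ is non-decreasing in $x$ on $\mathcal O$;
- (R2) the set $\mathcal O\cap\{g\ge0\}$ is bounded, and $g_x<0$ and $g_y<0$ on it.

For a regular $G$ we put $\mathcal C=\mathcal O\cap\{g>0\}$, $W=s+\mathcal RG^*$ and
$$A=W_x-1,\qquad E=W_y-W_x,\qquad P=-W_{xx},\qquad Z=-W_{xy},\qquad Q=E_x=P-Z.$$

**Lemma 5.** *Let $G$ be regular. There is a curve strategy with $G^*=G\circ\pi$ and $\mathcal C=\{y<\bar y,\ y\le x<b(y)\}$. The functions $G^*$ and $W$ have Lipschitz gradients, and $W\in C^2$. On $\mathcal O$,*
$$A=\mathcal Rg^+,\qquad E=\mathcal R(J\circ\pi),\qquad P=\mathcal R(-1_{\mathcal C}\,g_x),\qquad Z=\mathcal R(-1_{\mathcal C}\,g_y).\tag{8}$$
*These four functions are non-negative there, $qA\le g^+$, and $e^xE$ is non-decreasing in $x$.*

*Proof.* By (R2), $g$ increases strictly when we move down or to the left in $\mathcal O$ from a point where $g\ge0$. So $g^+$ is non-increasing on $\mathcal O$. If $g(0)\le0$, take $\bar y=0$. Otherwise $g$ has a unique zero $(\bar y,\bar y)$ on the diagonal. By the implicit function theorem, its zero set in $\mathcal O$ is a curve $x=b(y)$ with $b'=-g_y/g_x<0$.

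Since $J$ vanishes on the diagonal, (R1) gives $J\ge0$ on $\mathcal O$. Thus $G_y\ge0$ on the closure of $\mathcal C$. For $z\in\mathcal O$, symmetry allows us to restrict the maximum defining $G^*(z)$ to $z'\in\mathcal O$. At a height $y'\le\bar y$, the best choice is $x'=x\wedge b(y')$, and the resulting value is non-decreasing in $y'$. At a height $y'>\bar y$, the best choice is $x'=y'$, and $G(y',y')$ decreases. Hence $G^*=G\circ\pi$.

Differentiating gives $G^*_x=g^+$ and $G^*_y-G^*_x=J\circ\pi$ on $\mathcal O$. This yields (8) and the stated inequalities. The function $e^x(J\circ\pi)$ is non-decreasing in $x$, and $\mathcal R$ preserves this property.

Each ray with direction $\mathbf 1$ meets the curve and the line $y=\bar y$ at most once each. So $W\in C^2(\mathcal O)$ by dominated convergence. On the diagonal $E=0$, and hence $W_{yy}-W_{xx}=E_x+E_y=0$. Therefore $W$ is $C^2$ across the diagonal. □

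From now on we write $\widehat F=e^sF$.

**Lemma 6.** *Let $G$ be regular, $W=s+\mathcal RG^*$ and $\widetilde G=G[W]$. The following statements hold, with bounds that are locally uniform in $\delta$.*

*(a) $\widetilde G\in C^{2,1}_{\rm loc}$. For $k=0,1$, local $C^{k,1}$ bounds for $W$ and $G^*$ give local $C^{k+1,1}$ bounds for $\widetilde G$.*

*(b) With $m(x)=\int_0^x\widehat A(w,0)\,dw+W(0)-1-v(x)$,*
$$K:=e^s(\widetilde G_x+\delta)=\int_0^x\widehat A(w,y)\,dw+\int_0^y\widehat A(x,w)\,dw+m(x)+m(y)+v'(x).\tag{9}$$

*(c) $\widetilde G$ satisfies (R1).*

*(d) $\widetilde G_x\le-\delta+Ce^{-x}$ on $\mathcal O$, where $C$ depends only on bounds for $b(0)$, $W(0)$ and $\nabla W$.*

*Proof.* We have $p(W_x+W_y)=2p+q(W-s)-G^*$, and
$$\partial_xI_1W=W-I_1W,\qquad \partial_yI_1W=I_1(W_x+W_y)-W+I_1W+e^{-x}W(0,y).$$
Together with the symmetric formulas for $I_2W$ and the definition of $M$, this proves (a). Differentiating $H[W]$ and integrating by parts gives (9).

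Subtracting (9) from its mirror image, we get
$$e^s(\widetilde G_y-\widetilde G_x)=\int_0^x\widehat E(w,y)\,dw+\int_0^y\widehat E(x,w)\,dw+v'(y)-v'(x).\tag{10}$$
Its derivative in $x$ is $\widehat E+\int_0^y\partial_x\widehat E(x,w)\,dw+j(x)$, which is non-negative on $\mathcal O$. This is (c).

Finally, $A$ is bounded on $\mathbf R_+^2$ and vanishes whenever $x\ge b(0)$. So $K\le Ce^y$ on $\mathcal O$, which is (d). □

It remains to prove that $G[\overline V]$ is regular. **In Sections 5–7 we assume that $G=G[\overline V]$ is regular**, so that $W=\overline V$ and $\widetilde G=G$. We derive estimates that prevent regularity from being lost as $\delta$ varies. Unless stated otherwise, points are in $\mathcal O$.

## 5 Second derivatives

Define
$$I_0F=\int_y^xF(w,y)e^{w-x}dw,\qquad d[F](y)=\int_0^y\!\!\int_0^uF(u,w)e^{w-y}dw\,du,\qquad D[F]=I_0F+e^{-t}d[F].$$
We abbreviate $d=d[Q]$ and $D=D[Q]$. Note that $d(y)=I_2E(y,y)\ge0$. Put $\Omega=g+\delta-2A$. Since $qA\le g^+$,
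$$\Omega\ge\delta-g^-.\tag{11}$$

Let $n=\overline V(0)-v(0)-\overline V_x(0)$. From $G^*(0)=2p+2v(0)$ we get $2p\overline V_x(0)=q\overline V(0)-2v(0)$, so
$$2n=(2R-\delta\rho)\overline V(0)-2Rv(0).\tag{12}$$
Finally, let
$$\nu(x)=n+\int_0^x\widehat P(w,0)\,dw-v(x)+v(0),\qquad \Sigma=\int_0^y\widehat Z(y,w)\,dw+\nu(x)+\nu(y).$$

**Lemma 7.** *We have*
$$Q=\mathcal R\big(1_{\mathcal C}(D+I_2Q+f)\big),\tag{13}$$
$$-g_x=\Omega+I_2Q+e^{-s}\big(v'(x)+j(x)\big),\qquad -g_y=\Omega-D+e^{-s}v'(y),\tag{14}$$
*and*
$$\begin{aligned}
e^s\Omega&=e^s(I_0P+I_2Z)+\Sigma+e^{2y}d+v'(x),\\
-e^sg_x&=e^s(I_0P+I_2P)+\Sigma+e^{2y}d+2v'(x)+j(x),\\
-e^sg_y&=e^s(I_0Z+I_2Z)+\Sigma+v'(x)+v'(y).
\end{aligned}\tag{15}$$

*Proof.* Since $E$ is antisymmetric, $\partial_xI_1E=E-I_1E=D$. So (10) gives $g_y-g_x=J_x=D+I_2Q+f$, and (13) follows from (8).

Differentiate (9) and use $\partial_x\widehat A=\partial_y\widehat A-\widehat Q$. This gives
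$$K_x=2\widehat A-e^sI_2Q-v'(x)-j(x).$$
As $g_x=e^{-s}(K_x-K)$, we obtain the first formula in (14). The second follows from the formula for $J_x$.

In (9), substitute $A(w,y)=A(y,w)+E(y,w)$ for $w<y$. Then integrate each integral of $\widehat A$ by parts; in particular, $m(x)=\widehat A(x,0)+\nu(x)$. This gives the first line of (15). Inserting it into (14) gives the other two. □

By (11) and (14), $g_x$ and $g_y$ are negative wherever $g\ge0$, $D\le\delta$ and $-I_2Q\le\delta$. We now look for such bounds.

## 6 Comparison estimates

Let $\mathcal LF=qF-p(F_x+F_y)-I_0F-I_2F$.

**Lemma 8.** *Let $F\ge0$ be a $C^1$ function on $\mathcal O$ that is bounded together with its gradient. If $\mathcal LF\ge f^-$, then $-Q\le F$. If $\mathcal LF\ge e^{-t}d+f^+$, or if $\mathcal LF\ge e^{-t}d[F]+f^+$, then $Q\le F$.*

*Proof.* We have $F=\mathcal R(\mathcal LF+I_0F+I_2F)$. The operators $I_0+I_2$ and $D[\cdot]+I_2$ are positive and have norm at most $2$. Compare with (13), using $d\ge0$ in the first case. The supremum of $(-Q-F)^+$, respectively of $(Q-F)^+$, is then at most $2/q$ times itself. Hence it is zero. □

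We will use twice that
$$\mathcal Le^{-2y}\ge(2+2p)e^{-2y}-e^{-y}.\tag{16}$$

**Proposition 9.** *If $\kappa\le10(1+p)\delta$, then $-I_2Q\le\delta$ and $D\le\delta+e^{-s}v'(y)/2$.*

*Proof.* Let $C=\kappa/(10(1+p))\le\delta$. Since $\mathcal L1\ge e^{-y}$, (16) and (5) give
$$\mathcal L\big(C(1+e^{-2y})\big)\ge\kappa e^{-s}e^t/5\ge f^-.$$
So $-Q\le C(1+e^{-2y})$, and $-I_2Q\le C(1-e^{-2y})\le\delta$.

For the other bound take $F=C(1+5e^{-2x})$ and write $a=e^{-2y}$. We have
$$D[1]=1-(1+y)e^{-x},\qquad D[e^{-2x}]=\tfrac12(1+a)e^{-x}-e^{-2x}.$$
Therefore
$$\mathcal LF-e^{-t}d[F]\ge\kappa e^{-2x}+Ce^{-x}\big[e^t+1+y-\tfrac52(1+a)+5ae^{-t}\big].$$
Since $y\ge(1-a)/2$, the bracket is at least $(1-a)(e^t-1)+a(e^t+5e^{-t}-4)\ge0$. Also $\kappa e^{-2x}\ge f^+$ by (5). Hence $Q\le F$. Using $(\tfrac32-y)e^{2y}\le e^2/2$, we get
$$D\le C\big[1+e^{-x}(\tfrac32-y+\tfrac52a)\big]\le\delta+7Ce^{-s}e^{-y}.$$
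Finally, $7Ce^{-y}\le ce^{-y}/2\le v'(y)/2$. □

The next estimate holds for every $\kappa$ and improves with the distance from the origin.

**Proposition 10.** *For $s\ge12$ we have $\max(D,-I_2Q)\le\dfrac{6\kappa}{7(s+5)}$.*

*Proof. Step 1: a bound for $d$.* Let $u=(t+1)/(x+2)$. It is concave in $x$ and vanishes at $x=y-1$. Bounding it by its tangent in $x$ therefore gives $I_0u\le u-u_x$. Also $I_2u=u-u_y-e^{-y}$ and $u_x+u_y\le0$. Hence $\mathcal Lu\ge e^{-y}$. By (16), the function $\overline E=\kappa(u+e^{-2y})/(4e)$ satisfies
$$\mathcal L\overline E\ge\kappa e^{-2y-1}\ge\kappa te^{-s}.$$

We claim that $E\le\overline E$. The function $E$ vanishes for $y\ge\bar y$ and is constant in $x$ for $x\ge b(y)$, while $\overline E$ is non-decreasing in $x$. So a positive supremum $\varepsilon$ of $E-\overline E$ would be attained in the closure of $\mathcal C$. At that point, (8) and (10) give
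$$qE-p(E_x+E_y)=J\le(I_0+I_2)E+\kappa te^{-s},$$
and the derivative of $E-\overline E$ in the direction $\mathbf 1$ is non-positive. This yields $q\varepsilon\le2\varepsilon$, a contradiction. Consequently,
$$d(y)\le I_2\overline E(y,y)\le\frac{\kappa}{2e(y+2)}.\tag{17}$$

*Step 2: a decaying supersolution.* Let $X=x+4$, $Y=y+2$ and $\xi=Y/X\le1-2/X$. Define
$$k(\xi)=\tfrac34+\tfrac34\xi-\xi^2,\qquad \varphi=k(\xi)/X-1/X^2,\qquad \Phi=\varphi+\varphi_x.$$
Explicitly, $\Phi=k/X+X^{-2}(3\xi^2-\frac32\xi-\frac74+\frac2X)$, and the last parenthesis lies in $[-2,0]$. On $[0,1]$ we have $k\ge1/2$ and $(1+\xi)k\le1.35$. Hence
$$\Phi\ge0,\qquad \max(\varphi,\Phi)\le k/X\le1.35/(s+6).\tag{18}$$
These bounds also hold for $-1\le y<0$.

We have $I_0\Phi=\varphi-e^{-t}\varphi(y,y)$. Since $\Phi$ is quadratic in $y$, we also have $I_2\Phi=\Phi-\Phi_y+\Phi_{yy}-e^{-y}a(x)$, where $a(x)=(\Phi-\Phi_y+\Phi_{yy})(x,0)$. Thus
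$$\mathcal L\Phi=\delta\Phi-\eta(\Phi_x+\Phi_y)-(\varphi_{xx}+\Phi_{yy})+e^{-t}\varphi(y,y)+e^{-y}a(x).$$
Direct calculation gives
$$\begin{aligned}
X^3(\varphi_{xx}+\Phi_{yy})&=-\tfrac12+\tfrac92\xi-12\xi^2<0,\\
X^3(\Phi_x+\Phi_y)&=(2-\tfrac72Y)(1-\tfrac3X)+3Y\xi(1-\tfrac4X)\le0,\\
Xa(x)&=\tfrac12+(X-4)(X^2-6)/(4X^3)\ge\tfrac12,\\
(y+2)\varphi(y,y)&=\tfrac12+\tfrac12w-7w^2+8w^3\ge\tfrac5{16},\qquad w=1/(y+4).
\end{aligned}$$
The second line uses $Y\ge2$ and $Y(1-\xi)\ge1$. The polynomial in the last line is concave on $[0,1/4]$. Since $3/16>1/(2e)$, (17) now gives
$$d\le\tfrac35\kappa\,\varphi(y,y),\qquad \tfrac35\kappa\,\mathcal L\Phi\ge e^{-t}d+0.3\,\kappa e^{-y}/X.\tag{19}$$

*Step 3: the source term.* Let $F=\kappa\big(\frac35\Phi+e^{-s}+\frac19e^{-x/2-3y/2}\big)$. We have
$$\mathcal Le^{-s}\ge(4-x)e^{-s},\qquad \mathcal Le^{-x/2-3y/2}\ge e^{-s}\big(4e^{t/2}+2-2e^{x/2}\big).$$
Put $w=x-4$. The inequalities $X\le8e^{w/8}$ and $e^{w/2}\le\frac47e^{7w/8}+\frac37$ give
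$$0.3e^x/X+4-x-\tfrac29e^{x/2}\ge1.1e^{7w/8}-w-0.71>\tfrac13 .$$
Moreover, $\frac13+\frac19(4e^{t/2}+2)\ge\max(1,t-1)$. By (5) and (19), $\mathcal LF\ge e^{-t}d+|f|$. So $|Q|\le F$ by Lemma 8.

Since $\Phi_{yy}\le0$ and $a\ge0$, we have $I_2\Phi\le\Phi(x,y-1)$. By (18) and (19), both $D\le I_0F+e^{-t}d$ and $-I_2Q\le I_2F$ are at most
$$\kappa\Big(\frac{0.81}{s+5}+se^{-s}+\frac29e^{-s/2}\Big).$$
For $s\ge12$ this is at most $0.83\kappa/(s+5)$. □

## 7 Location of the curve

Let $s_0$ be the smallest value of $s$ on $\mathcal O\cap\{g\le0\}$. Let $\omega(s)\ge0$ be the minimum of $\widehat P\wedge\widehat Z$ over the points of $\mathcal O$ with total surplus $s$. Put
$$U(s)=\int_0^s\omega,\qquad N(s)=2U(s)+2n+2c-\kappa-cs,\qquad \Gamma=2n-\kappa-(\eta+\delta/2)c .$$
In each line of (15), the integrals of $\widehat P$ and $\widehat Z$ run along two monotone paths from $0$ to $(x,y)$. One passes through $(x,0)$, and the other through $(y,0)$ and $(y,y)$. Each path contributes at least $U(s)$. So (4) gives
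$$-e^sg_x\ge N(s),\qquad -e^sg_y\ge N(s),\qquad e^s\Omega\ge N(s)-c+\kappa/2.\tag{20}$$
At a point where $g\le0$ we have $\Omega\le\delta$. Hence
$$\delta e^{s_0}\ge N(s_0)-c+\kappa/2.\tag{21}$$

Let $\beta=1+q/(2p)$. Write the roots of $w^2-\beta w+\rho$ as $\zeta=1-\theta$ and $1+r$. Then $0<\theta<1$, $r>0$, $\zeta(1+r)=\rho$ and $\theta r=\delta\rho/2$. In particular $1/\zeta\ge p$. Define
$$\Lambda(s)=\frac{(1+r)e^{\theta s}-\zeta e^{-rs}}{\theta+r}.$$

**Lemma 11.** *For $0\le a\le s_0$ we have $N(a)\ge\Gamma e^a/\Lambda(a)+c/\zeta$. Moreover, $\delta\Lambda(s_0)\ge\Gamma$.*

*Proof.* For $s\le a$, (8) and (20) give
$$\omega(s)\ge w(s):=\frac1{2p}\int_s^ae^{-\beta(u-s)}N(u)\,du .$$
The function $\Psi=e^{-s}\Lambda$ is positive and solves $\Psi''+\beta\Psi'+\rho\Psi=0$, with $\Psi(0)=1$ and $\Psi'(0)=0$. Therefore
$$(\Psi N+2p\Psi'w)'=\Psi\,(N'-2w)\ge-c\Psi .$$
Integrate over $[0,a]$ and use $w(a)=0$ and $\int_0^\infty\Psi=p\beta$. We obtain $\Psi(a)N(a)\ge\Gamma+c\int_a^\infty\Psi$. The last integral is at least $\Psi(a)/\zeta$, because $e^{\zeta s}\Psi$ increases. The second assertion follows from the first and (21). □

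**Lemma 12.** *If $\kappa>10(1+p)\delta$, then $\delta<R/7$, $\kappa/c\ge R(6-\rho)/7$ and $\Gamma\ge6p\kappa/7$.*

*Proof.* If $\delta\ge R/7$, then (6) gives $\kappa/\delta\le49R+7\rho^2\le49-42\rho\le10(1+p)$. So $\delta<R/7$. By (6) again,
$$k:=\kappa/c\ge R-\delta(1+\rho)\ge R(6-\rho)/7\ge5\delta .$$

We next bound $V(0)$ from below. Let the companies pay nothing while their total surplus is below $b_0$, and pay out their premiums while it equals $b_0$. Below $b_0$, the total surplus killed at the first ruin has the discounted generator
$$\mathcal AF=2pF'-qF+2\int_0^sF(w)e^{w-s}dw.$$
The final payment is earned at rate $e^{-s}(v(x)+v(y))\ge e^{-s}(v(0)+v(s))$. Define
$$\chi(s)=\frac c2+\frac{c\,(1-e^{-(1+R)s})}{2p(1+R)},\qquad F=v+v(0)+\chi-\frac{\delta c}4 .$$
On $[0,b_0]$ we have
$$\mathcal Av=\delta v,\qquad \mathcal A1=-\delta-2e^{-s},\qquad \mathcal A\chi=-\delta\chi-ce^{-s}(1-e^{-Rs})/R.$$
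Also $v-v(0)\ge c(1-e^{-Rs})/R\ge c(1-e^{-s})$ and $\chi\le c-ce^{-s}/2$. Hence
$$\mathcal AF+e^{-s}(v(0)+v)\ge\delta\big(v-v(0)-\chi+ce^{-s}/2\big)\ge0 .$$
Since $F'(b_0)\ge1$, Dynkin's formula gives $F(0)\le F'(b_0)V(0)$.

By (3), $\kappa\le\delta\rho e^{b_0}$, so $e^{b_0}>20p$. Together with $ce^{-Rb_0}\le1$, this gives $F'(b_0)\le1+1/(40p^2)$. As $F(0)\le5pc/2$, we conclude that
$$\overline V(0)\ge V(0)\ge2v(0)+\varepsilon c,\qquad \varepsilon=\tfrac12-\tfrac\delta4-\tfrac\rho{16}>0.4 .$$

Insert this into (12), and use $v(0)=pc/(1+\delta)$ and $(\eta-\delta)/(1+\delta)=pk+\delta$. We get
$$\begin{aligned}\Gamma/c&\ge2(pk+\delta)+\rho(2\eta-\delta)\varepsilon-k-\eta-\delta/2\\
&\ge k\big[(1-\delta)p-1+2(1+\delta)\varepsilon\big]-\delta\big(\tfrac12+\delta-3\rho\varepsilon\big).\end{aligned}$$
Here $2(1+\delta)\varepsilon\ge1-\rho/8$ and $\frac12+\delta-3\rho\varepsilon\le9R/14$. Since $\delta\le k/5$ and $\delta p\le\eta/7$,
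$$\Gamma/\kappa\ge(6p+1)/7-\rho/8-9R/70\ge6p/7 .\qquad\square$$

Under the hypothesis of Lemma 12 we therefore have
$$\Gamma/c\ge\gamma(\eta):=\tfrac6{49}\eta(6-\rho),\qquad \Lambda(s_0)>L(\eta):=\tfrac{60}7p(1+p)>17.\tag{22}$$
Both $\gamma$ and $L$ increase with $\eta$.

**Lemma 13.** *If $\kappa>10(1+p)\delta$ and $\Lambda(s_0)>s_0+5$, then $s_0\ge4$ and $N(s_0)\ge c(s_0+0.1)$.*

*Proof.* Write $s=s_0$. By Lemma 11 and (22), it suffices to prove that $s\ge4$ and
$$\gamma e^s/\Lambda(s)+1/\zeta\ge s+0.1.$$
We have $R\le\theta\le R+\rho r$ and $\theta r<R\rho/14$. Hence
$$1/\zeta\le p+\tfrac1{14},\qquad \theta\le\Theta(\eta):=\tfrac12\Big(R+\sqrt{R^2+2R\rho^2/7}\Big),$$
and $\Theta$ is increasing. Moreover,
$$\Lambda(s)=e^{\theta s}\Big(1+\zeta\int_0^se^{-(\theta+r)u}du\Big)\le\Lambda_\theta(s):=1+\frac{e^{\theta s}-1}\theta ,$$
and $\Lambda_\theta(s)$ increases in both $s$ and $\theta$.

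*Case $\eta\ge0.9$.* If $p\ge3$, then $\Lambda_\theta(4)\le e^4<L$. If $p<3$, then $\theta<0.7$ and $\Lambda_\theta(4)<24<L$. So $s>4$. Next, $e^s/\Lambda(s)\ge\theta e^{\zeta s}$, and minimizing over $s$ gives
$$\gamma\theta e^{\zeta s}+1/\zeta-s\ge\big(2+\log(\gamma\theta\zeta)\big)/\zeta .$$
We have $\gamma\theta\zeta\ge\gamma R/(p+1/14)$. This bound increases with $\eta$ and exceeds $0.1449$ at $\eta=0.9$. Since $1/\zeta\ge1.9$, the right-hand side exceeds $0.1$.

*Case $\eta\le0.02$.* Here $\theta\le\eta+\sqrt{\eta/14}<0.41\sqrt\eta<0.058$. Since $\Lambda_{0.058}(11)<17$, we have $s>11$. From
$$s+5<\Lambda_\theta(s)\le1+s+\theta s^2e^{\theta s}/2$$
we get $\theta>8e^{-\theta s}s^{-2}$. Thus $\gamma\ge30\eta/49>230e^{-2\theta s}s^{-4}$. As $\Lambda(s)\le(1+s)e^{\theta s}$,
$$\frac{\gamma e^s}{\Lambda(s)}>\frac{230\,e^{0.826s}}{s^4(1+s)}>s .$$
The last inequality holds at $s=11$, and the ratio of its two sides increases afterwards.

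*Case $0.02\le\eta\le0.9$.* In each row of the table below, direct substitution shows that
$$\Theta(\eta_2)\le\bar\theta,\qquad \Lambda_{\bar\theta}(s_*)\le\ell\le L(\eta_1),\qquad \gamma(\eta_1)e^{s_*}/L(\eta_1)\ge\psi_*\ge s_*-\eta_1-0.9 .$$

| $[\eta_1,\eta_2]$ | $\bar\theta$ | $s_*$ | $\ell$ | $\psi_*$ |
|---|---|---|---|---|
| [0.02, 0.06] | 0.095 | 9.90 | 17.50 | 13.8 |
| [0.06, 0.13] | 0.157 | 8.40 | 18.50 | 8.82 |
| [0.13, 0.23] | 0.227 | 7.47 | 20.62 | 6.92 |
| [0.23, 0.35] | 0.294 | 6.90 | 23.50 | 6.16 |
| [0.35, 0.50] | 0.363 | 6.47 | 27.15 | 5.34 |
| [0.50, 0.65] | 0.419 | 6.30 | 32.10 | 5.53 |
| [0.65, 0.90] | 0.493 | 5.97 | 37.47 | 4.48 |

For $\eta\in[\eta_1,\eta_2]$, (22) gives $s>s_*$. The function $\psi(u)=\gamma(\eta_1)e^u/\Lambda_{\bar\theta}(u)$ satisfies $\psi(s_*)\ge\psi_*$, and $\psi'=\psi\,(1-\bar\theta)(1-1/\Lambda_{\bar\theta})\ge1$ on $[s_*,\infty)$. Hence $\gamma e^s/\Lambda(s)\ge\psi(s)\ge s-p+0.1$. □

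## 8 Existence of the Optimal Curve Strategy

We first collect the estimates in a form that is stable under limits.

**Proposition 14.** *If $G[\overline V]$ is regular, then one of the following holds on $\mathcal O$:*

*(A) $\min(-g_x,-g_y)+g^-\ge e^{-s}/2$ everywhere;*

*(B) $\min(-g_x,-g_y)\ge e^{-s}/10$ for $x\le b(0)$, and $g\le-\delta(1-e^{b(0)-x})^2$ for $x\ge b(0)$.*

*Proof.* If $\kappa\le10(1+p)\delta$, then (A) follows from (11), (14) and Proposition 9. So assume $\kappa>10(1+p)\delta$. Then $\Gamma>0$, and Lemma 11 and (20) give $\min(-g_x,-g_y)\ge e^{-s}$ for $s\le s_0$.

Suppose that $\Lambda(s_0)\le s_0+5$. Then $s_0>12$ by (22), and
$$\delta\ge\frac{\Gamma}{\Lambda(s_0)}\ge\frac{6\kappa}{7(s_0+5)}.$$
By Proposition 10, $\max(D,-I_2Q)\le\delta$ for $s\ge s_0$. So (A) holds again.

In the remaining case Lemma 13 applies, and we prove (B). Write $N_0=N(s_0)$ and $B=b(0)\ge s_0$. If $x\le s_0<s$, then $N(s)\ge N_0-cs_0\ge c/10$, and (20) gives the required bound.

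Now let $s_0<x\le B$. By (11) and (15) at $(x,0)$,
$$\delta e^x\le e^x\Omega(x,0)=2\big(\nu(x)+v'(x)\big)+h(x).$$
In (15) at $(x,y)$, keep $\nu(x)$ and the path through $(y,0)$ and $(y,y)$. This shows that both $-e^sg_x$ and $-e^sg_y$ are at least
$$\nu(x)+v'(x)+n+U(s_0)-h(x)\ge\tfrac12\delta e^x-\tfrac32h(x)+n+U(s_0).$$
By (21),
$$\delta e^x\ge(N_0-c)(1+x-s_0)+\kappa/2\qquad(x\ge s_0).\tag{23}$$
Using (4), we see that the lower bound is at least
$$N_0-cs_0+\tfrac12(N_0-4c)(x-s_0)\ge c/10.$$

Finally let $x\ge B$. There $A=0$, and $m$ and $v'$ are non-increasing. If $y\le B$, then (9) gives $K(x,y)\le K(B,y)\le\delta e^{B+y}$. So $g\le-\delta(1-e^{B-x})$.

If $y>B$, then $A(w,y)=A(w,B)$ for $w\le B$, because $Z$ vanishes on $\mathcal O\cap\{x\ge B\}$. With $k=2m(B)+v'(B)$, formula (9) gives
$$K(x,y)\le e^{y-B}\big(K(B,B)-k\big)+k .$$
The identity $K(B,0)=\delta e^B$ reads $k=\delta e^B-v(B)+v(0)$. By (23), $k\ge\delta e^B-cB\ge-c\ge-\delta e^{2B}$. Since $K(B,B)\le\delta e^{2B}$, we get $K(x,y)\le\delta e^{2B}(2e^{y-B}-1)$. As $y\le x$, this implies $g\le-\delta(1-e^{B-x})^2$. □

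**Proposition 15.** *$G[\overline V]$ is regular for all $p>1$ and $\delta>0$.*

*Proof.* Fix $p$, indicate the dependence on $\delta$ by a subscript, and write $G_\delta=G_\delta[\overline V_\delta]$. For fixed $W\in\mathcal M$, the maxima defining $G_\delta[W]^*$ are attained in a bounded set, locally uniformly in $\delta$. So $\mathcal T_\delta W$ is continuous in $\delta$ in the supremum distance. By the contraction property, so is $\overline V_\delta$. Let $\Delta$ be the set of $\delta>0$ for which $G_\delta$ is regular.

*$\Delta$ is not empty.* Let $(1+\delta)^2\ge p$ and $W=s+2p/(1+\delta)$. Then
$$G[W]_x=G[W]_y=e^{-s}\Big(\frac{2p}{1+\delta}-1-s\Big)-\delta .\tag{24}$$
If $(1+\delta)^2>2p$, this is negative. Then $G[W]$ is regular and $\mathcal TW=s+G[W](0)/q=W$.

*$\Delta$ is closed in $(0,\infty)$.* Let $\delta_i\in\Delta$ tend to $\delta>0$. The curves lie in a fixed compact set, because $G_{\delta_i}\ge G_{\delta_i}(0)$ on them and $G_{\delta_i}+\delta_is$ is uniformly bounded above.

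The partial derivatives of $\overline V_{\delta_i}$ are at least $1$, and their sum is uniformly bounded because $p(\overline V_x+\overline V_y)=2p+q(\overline V-s)-G^*$. So $\overline V_{\delta_i}$, $G_{\delta_i}$ and $G^*_{\delta_i}$ are uniformly locally Lipschitz. Lemma 6(a) with $k=0$ bounds the second derivatives of $G_{\delta_i}$. Proposition 14 then bounds the slopes $-g_y/g_x$ of the curves. Hence $G^*_{\delta_i}$ and $\overline V_{\delta_i}$ are bounded in $C^{1,1}_{\rm loc}$, and $G_{\delta_i}$ is bounded in $C^{2,1}_{\rm loc}$.

It follows that $G_{\delta_i}\to G_\delta$ in $C^2_{\rm loc}$. Property (R1) and the bound in Lemma 6(d) pass to the limit. Along a subsequence, the numbers $b_i(0)$ converge and the same alternative of Proposition 14 holds. In the limit, either alternative gives $g_x<0$ and $g_y<0$ wherever $g\ge0$. So $\delta\in\Delta$.

*$\Delta$ is open.* Let $\delta_0\in\Delta$ and $G^0=G_{\delta_0}$. For $\delta$ near $\delta_0$, define
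$$W^i=s+\mathcal R_\delta (G^i)^*,\qquad G^{i+1}=G_\delta[W^i]\qquad(i\ge0).$$
Then $W^{i+1}=\mathcal T_\delta W^i$. By the contraction property, $\sup_i\|W^i-\overline V_{\delta_0}\|_\infty\to0$ as $\delta\to\delta_0$.

Fix $B_0$ larger than the value $b(0)$ belonging to $G^0$. By Lemma 6(d), there is $B_1>B_0$ with the following property. If $G^i$ is regular, has $b(0)\le B_0$, and is within distance $1$ of $G^0$ in $C^1([0,B_0]^2)$, then $G^{i+1}_x\le-\delta/2$ on $\mathcal O\cap\{x\ge B_1\}$.

By compactness, there are $\varepsilon>0$ and a closed ball $\mathcal N$ around $G^0$ in $C^2([0,B_1]^2)$, of radius at most $1$, such that every $G\in\mathcal N$ satisfies on $\mathcal O\cap\{x\le B_1\}$
$$g<0\ \text{ for }x\ge B_0,\qquad g_x,g_y\le-\varepsilon\ \text{ where }g\ge0 .$$

Suppose that $G^i$ is regular and lies in $\mathcal N$. The slope of its curve is then bounded independently of $i$ and $\delta$. So Lemma 6(a) bounds $G^{i+1}$ in $C^{2,1}_{\rm loc}$, again independently of $i$ and $\delta$. On a bounded subset of $C^{2,1}([0,B_1]^2)$, uniform closeness implies $C^2$ closeness, by the Arzelà-Ascoli theorem. Hence $G^{i+1}\in\mathcal N$ if $|\delta-\delta_0|$ is below a threshold that does not depend on $i$. By Lemma 6(c) and the choice of $B_1$, $G^{i+1}$ is regular.

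By induction, all $G^i$ are regular and lie in $\mathcal N$. They converge to $G_\delta$ in $C^2_{\rm loc}$. The limit lies in $\mathcal N$, satisfies (R1), and has $g\le-\delta/2$ on $\mathcal O\cap\{x\ge B_1\}$. So $\delta\in\Delta$.

Since $(0,\infty)$ is connected, $\Delta=(0,\infty)$. □

*Proof of Theorem 1.* Propositions 3 and 15 and Lemma 5 give (a) and $V=\overline V\in C^2$. The first term in (1) equals $G-G^*\le0$, and $V_x,V_y\ge1$. At a point of $\mathcal O$ where $G<G^*$ we have $g\le0$, and so $V_x=1$. This proves (b).

For (d), let each company follow its own barrier $b_0$. If $b_0=0$, this strategy is worth $s+(2p+2v(0))/q=v(x)+v(y)$. If $b_0>0$, take $W=v(x)+v(y)$. On $[0,b_0]^2$,
$$p(W_x+W_y)-qW+H[W]=e^{-s}\big(\chi(x)+\chi(y)\big),\qquad \chi(x)=M(x)-e^xv(x).$$
Here $\chi(0)=0$ and $\chi'=e^x(v(0)-v')+v'>0$, because $v(0)>c$. Dynkin's formula shows that the strategy is worth at least $W$.

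For (c), if $(1+\delta)^2\ge2p$, then (24) shows that $V=s+2p/(1+\delta)$ and $\bar y=0$. Conversely, suppose that $\bar y=0$. Then $V=s+(2p+2v(0))/q$, and (d) forces $v(0)\le p/(1+\delta)$. So $b_0=0$ and (24) applies. The condition $g(0)\le0$ is then $(1+\delta)^2\ge2p$. □

**Remark 16.** The identity $V=\overline V$ gives a way to compute the solution. For any $W\in\mathcal M$,
$$\|\mathcal T^iW-V\|_\infty\le(2/q)^i\,\|W-V\|_\infty,$$
and no verification is needed at the intermediate steps. If $\bar y>0$, the part of the optimal curve in $\mathcal O$ is exactly the set where $\partial_xH[V]=q$.

## 9 Numerical Example

The example in [1, Section 9] has $\mu=3$, $\lambda=20/9$, $p=1$ and $\delta=0.1$. Since $(\delta+\lambda)^2<5.4<40/3=2\lambda\mu p$, Theorem 1 shows that a non-degenerate, strictly decreasing curve is optimal. It also shows that collaboration is at least as profitable as the two stand-alone companies, for every initial surplus. Both facts were observed numerically in [1].

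In our units the parameters are $p=1.35$ and $\delta=0.045$, and (6) gives $\kappa/\delta<12<10(1+p)$. This example therefore falls under Proposition 9, the simplest of the three cases in the proof of Proposition 14.
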